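# The Exact Price of Interpretation in Prediction-Powered Linear Regression: Asymptotic Minimax Risk for Nested Models of Proportional Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** An analyst has $n$ labeled and $N$ unlabeled observations, the outputs of several black-box predictors on all of them, and a list of nested linear models. At a new point, the reported predictor may use only the regressors of one prescribed model and a prescribed, possibly empty, set of black boxes. We find the limiting minimax out-of-sample squared error under every such restriction. The worst case is taken over distributions with given nonsingular residual second-moment matrices.

The numbers of models and black boxes are fixed, $N$ is zero or proportional to $n$, and the model sizes are fixed fractions, below one, of $n+N$. The regressors have an arbitrary unknown covariance matrix and satisfy concentration and invertibility conditions that hold for Gaussian designs. The response and the black boxes have four moments and may be nonlinear in the regressors.

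The answer is an explicit matrix harmonic mean. Missing labels act exactly like label noise whose variance is $N/n$ times the minimax error of the unrestricted predictor. A data-driven average of nested least squares fits attains the limit, and one set of pseudo-labels serves every restriction. The lower bound holds against all predictors, linear or not.

## 1 Introduction

Many applications require a transparent predictor, although opaque ones are available while it is being trained. Xu, Yan and Zhang (2026) study this situation. They fit prediction-powered linear regressions for many choices of model, power tuning parameter and machine learning algorithm, and average the fits by a Mallows criterion. When the squared model size is $O(n)$ and further conditions hold, their estimator is asymptotically as good as the best average of those fits.

That guarantee compares the estimator with its own candidates. It leaves three questions open.

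- **The attainable error.** How well can any predictor do with the same data?
- **The price of interpretation.** How much accuracy is lost when black boxes, or a large block of opaque features, may be used in training but not in the reported predictor?
- **The right combination.** How should models, tuning parameters and black boxes be combined to reach the attainable error?

We answer these questions for nested models whose sizes are proportional to the sample size. In this regime estimation error does not vanish, and the models may have more regressors than there are labels.

### 1.1 Related Work

**Semi-supervised and prediction-powered regression.** Prediction-powered inference (Angelopoulos et al., 2023a,b) corrects imputed labels in the manner of Robins, Rotnitzky and Zhao (1994). Efficiency in fixed dimension is well understood (Chakrabortty and Cai, 2018; Xu, Witten and Shojaie, 2025). Zhou (2026) and Su, Zhou and Huang (2026) give minimax rates for nonparametric regression assisted by a black box. Yuval and Rosset (2023) show that mixing labeled and unlabeled Gram matrices improves on least squares, including in proportional dimension.

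**Prediction in proportional dimension.** For Gaussian regressors with known covariance, ridge regression is asymptotically minimax (Dicker, 2016). For unknown covariance, James–Stein shrinkage is asymptotically optimal among linearly equivariant estimators (Dicker, 2013). These are the closest optimality results. They concern one correctly specified model, without black boxes.

**Model averaging.** The classical benchmark is the best weight vector (Hansen, 2007; Hansen and Racine, 2012), and Peng (2026) gives optimal rates relative to it. Ando and Komaki (2023) and Chen, Jiang and Zhang (2026) compute out-of-sample risks of averaged least squares fits in high dimension. Our benchmark is the best of all predictors.

**Privileged information and distillation.** Training with features that are absent at test time goes back to Vapnik and Vashist (2009); see also Lopez-Paz et al. (2016). Dang, Patil and Rinaldo (2026) obtain exact risks for particular distillation schemes. We know of no earlier exact minimax limit for such a problem with unknown covariance in proportional dimension.

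### 1.2 Our Contributions

Under Conditions 1–3 below, we prove the following.

- We give a closed-form limit for the minimax risk under every restriction described above.
- We construct a linear predictor that attains this limit without knowing the quality of any model or black box. It needs only a loose eigenvalue bound, used for clipping.
- We prove the matching lower bound for arbitrary predictors. Jointly Gaussian distributions with bounded condition number already come arbitrarily close to it.
- We give a necessary and sufficient condition for black boxes to improve a linear model that cannot consult them at test time. They can do so even when there are no unlabeled data.

### 1.3 Organization

Section 2 describes the problem and the estimator. Section 3 states the results, Section 4 gives two examples, and Section 5 discusses the scope. All proofs are in the Supplementary Material.

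## 2 Methodology

### 2.1 Framework and Objective

Let $(x_i,f_i,y_i)$, $i=1,\dots,m$, be i.i.d. with law $\mathbb P$, where $m=n+N$. Here $x_i\in\mathbb R^p$ holds the regressors, $f_i\in\mathbb R^s$ holds the outputs of $s\ge0$ black boxes, and $y_i\in\mathbb R$. We see every $(x_i,f_i)$, but we see $y_i$ only on a set $L$ of size $n$. By exchangeability we may take $L$ uniformly random and independent of the rows. Write $u=(f^\top,y)^\top$, and let $\mathbf e$ be the last coordinate vector of $\mathbb R^{s+1}$.

Model $b$ uses the vector $x^{(b)}$ of the first $p_b$ regressors, where $0=p_0<p_1<\dots<p_B=p$. Its residual matrix is

$$
V_b=\mathbb E[uu^\top]-\mathbb E[ux^{(b)\top}]\,\{\mathbb E[x^{(b)}x^{(b)\top}]\}^{-1}\,\mathbb E[x^{(b)}u^\top],\qquad V_0=\mathbb E[uu^\top].
$$

No model is assumed correct.

Fix $a\in\{0,\dots,B\}$ and $J\subseteq[s]=\{1,\dots,s\}$. For an independent new row $(x_0,f_0,y_0)$, a *predictor of type $(a,J)$* is any measurable function $\hat y$ of the training data, $x_0^{(a)}$ and $f_{0,J}$. Its risk is $R_{\mathbb P}(\hat y)=\mathbb E(y_0-\hat y)^2$.

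Type $(B,[s])$ is unrestricted. Type $(B,\emptyset)$ is the setting of Xu, Yan and Zhang (2026). When $a<B$, the last $p-p_a$ regressors are available only in training; they might be a learned embedding.

We now define the limiting risk. Let $n/m\to\pi$ and $p_b/m\to\gamma_b$. Put $\gamma_{B+1}=1$, $\rho_b=\gamma_b-\gamma_{b-1}$, and

$$
\Lambda_b=\frac{(1-\gamma_{b-1})V_{b-1}-(1-\gamma_b)V_b}{\rho_b}\quad(1\le b\le B),\qquad \Lambda_{B+1}=V_B. \tag{1}
$$

These are the limiting mean squares in the sequential analysis of variance of $u$ on a fully labeled sample. They satisfy $\Lambda_b\succeq V_B$.

For a positive definite matrix $S$ indexed like $u$, let

$$
\mathsf v_J(S)=S_{yy}-S_{yJ}S_{JJ}^{-1}S_{Jy},\qquad \mathsf v_\emptyset(S)=S_{yy}.
$$

Put $\lambda_b=\Lambda_{b,ff}^{-1}\Lambda_{b,fy}$ and $\nu_b=\mathsf v_{[s]}(\Lambda_b)$. Let $\kappa\ge0$ be the unique solution of

$$
\sum_{b=1}^{B+1}\rho_b\,\frac{\kappa}{\nu_b+\kappa}=1-\pi. \tag{2}
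$$

With $\Gamma(S)=(S+\kappa\mathbf e\mathbf e^\top)^{-1}$, define

$$
H_a=\Big\{\sum_{b=1}^a\rho_b\,\Gamma(\Lambda_b)+(1-\gamma_a)\,\Gamma(V_a)\Big\}^{-1},
\qquad
\boxed{R^*_{a,J}=\mathsf v_J(H_a)-\kappa.} \tag{3}
$$

### 2.2 Pseudo-Labels and Candidate Estimators

Stack the $m$ rows into matrices $X_b$, $F$, $Y$ and $U=(F,Y)$. Let $P_b$ project onto the column space of $X_b$, with $P_0=0$ and $P_{B+1}=I$. We call $\Pi_b=P_b-P_{b-1}$ the $b$th *layer*. Let $D$ be the diagonal indicator matrix of $L$.

**Stage I.** With $\check U=(F,(m/n)DY)$, compute

$$
\widehat\Lambda_b=\frac{\check U^\top\Pi_b\check U}{\operatorname{tr}\Pi_b}-\frac{N}{n^2}\|DY\|^2\,\mathbf e\mathbf e^\top ,
$$

and clip its eigenvalues to $[c_0,1/c_0]$ for a small constant $c_0$. In the rest of the procedure, $\Lambda_b$, $\gamma_b$ and $\pi$ are replaced by $\widehat\Lambda_b$, $p_b/m$ and $n/m$. The matrix $V_a$ is obtained from the identity $(1-\gamma_a)V_a=\sum_{b>a}\rho_b\Lambda_b$.

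**Stage II.** Form the pseudo-labels

$$
Y^*=\mu+(\Psi+\kappa I)(D\Psi D)^+(Y-\mu),\qquad
\mu=\sum_{b=1}^{B+1}\Pi_bF\lambda_b,\quad \Psi=\sum_{b=1}^{B+1}\nu_b\Pi_b, \tag{4}
$$

where $^+$ is the Moore–Penrose inverse. Only observed labels enter (4). The candidate estimators are the pooled least squares fits

$$
\widehat\Theta_b=(X_b^\top X_b)^{-1}X_b^\top(F,Y^*),\qquad b=1,\dots,B .
$$

Each layer has its own power tuning vector $\lambda_b$. If all $\nu_b$ are equal, (4) is the usual prediction-powered pseudo-outcome $\mu+(m/n)D(Y-\mu)$. If $N=0$, then $Y^*=Y$.

### 2.3 Weight Selection

The restriction $(a,J)$ enters only here. Let $g$ minimize $g^\top H_ag$ subject to $g_y=1$ and $g_j=0$ for $j\in[s]\setminus J$. The minimum is $\mathsf v_J(H_a)$.

Set $\Gamma_0=0$, $\Gamma_b=\Gamma(\Lambda_b)$ for $1\le b\le a$, and $\Gamma_{a+1}=\Gamma(V_a)$. The weights and the predictor are

$$
w_b=(1-\gamma_b)(\Gamma_{b+1}-\Gamma_b)H_a\,g\quad(0\le b\le a),\qquad
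\hat y_{a,J}=\sum_{b=1}^a x_0^{(b)\top}\widehat\Theta_bw_b-g_J^\top f_{0,J}. \tag{5}
$$

Summation by parts gives $\sum_{b=0}^aw_b=g$. For $J=\emptyset$, therefore, the weights on the fits to $Y^*$ sum to one, and the weights on the fits to each black box sum to zero, counting the empty model $b=0$. Weights may be negative. Borrowing across responses in this way is related to Efron and Morris (1972) and Breiman and Friedman (1997).

## 3 Theoretical Guarantees

Limits are as $m\to\infty$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $s_{\min}$ for the smallest singular value.

**Condition 1.** $B$ and $s$ are fixed, and $0<\gamma_1<\dots<\gamma_B<1$. Either $\pi\in(0,1)$, or $N=0$ and $\pi=1$.

**Condition 2.** The residual matrices equal fixed matrices $V_0\succeq\dots\succeq V_B\succ0$, and $\mathbb E\|u\|^4\le C$.

**Condition 3.** The matrix $\Sigma=\mathbb E[xx^\top]$ is positive definite. Put $z=\Sigma^{-1/2}x$, and let $Z'$ have $m-2$ independent copies of $z^\top$ as rows. For each $q\ge2$, all $m\ge m_q$ and every matrix $Q$,

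$$
\|z^\top Qz-\operatorname{tr}Q\|_{L^q}\le C_q\|Q\|_F,\qquad \|\sqrt m/s_{\min}(Z')\|_{L^q}\le C_q .
$$

Condition 1 allows $p>n$. Condition 2 allows heteroskedasticity, discrete responses, and black boxes that are nonlinear functions of $x$. Condition 3 does not restrict the eigenvalues of $\Sigma$. Centered Gaussian regressors satisfy it, by the Hanson–Wright inequality and the following bound for a standard Gaussian $k\times p$ matrix $Z$ with $k\ge p+4$ (Halko, Martinsson and Tropp, 2011, Proposition 10.4):

$$
\Pr\{\|Z^+\|\ge t\,e\sqrt k/(k-p+1)\}\le t^{-(k-p)},\qquad t\ge1 .
$$

Let $\mathcal P_m$ be the class of laws satisfying Conditions 2 and 3. We fix the constants large enough that $\mathcal P_m$ contains every centered jointly Gaussian law with $\Sigma\succ0$ and the given residual matrices. Let $\mathcal G_m(\bar C)$ consist of those Gaussian laws for which $\Sigma$ has all eigenvalues in $[1/\bar C,\bar C]$.

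### 3.1 Asymptotic Risk

**Theorem 1.** *Assume Condition 1, and let the eigenvalues of every $\Lambda_b$ lie in $(c_0,1/c_0)$. Then, for every $(a,J)$,*

$$
\sup_{\mathbb P\in\mathcal P_m}\big|R_{\mathbb P}(\hat y_{a,J})-R^*_{a,J}\big|\to0 .
$$

The limit depends on the distribution only through its residual matrices. Clipping is inactive with probability tending to one and serves only to control expectations.

### 3.2 Minimax Optimality

**Theorem 2.** *Assume Condition 1, and fix $V_0\succeq\dots\succeq V_B\succ0$. For every $(a,J)$ and $\epsilon_0>0$, there is $\bar C<\infty$ such that*

$$
\liminf_{m\to\infty}\ \inf_{\hat y}\ \sup_{\mathbb P\in\mathcal G_m(\bar C)}R_{\mathbb P}(\hat y)\ \ge\ R^*_{a,J}-\epsilon_0,
$$

*where the infimum is over all predictors of type $(a,J)$. Together with Theorem 1, this gives*

$$
\lim_{m\to\infty}\ \inf_{\hat y}\ \sup_{\mathbb P\in\mathcal P_m}R_{\mathbb P}(\hat y)=R^*_{a,J}.
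$$

The competing predictors may be nonlinear and may know $V_0,\dots,V_B$. Hence neither linearity nor adaptation to these matrices has a limiting minimax cost. The price of the restriction $(a,J)$ is exactly $R^*_{a,J}-R^*_{B,[s]}$.

### 3.3 The Balance Between Interpretation and Prediction

The following corollaries hold in the setting of Theorem 2.

**Corollary 1.** *We have*

$$
\kappa=\frac{1-\pi}{\pi}\,R^*_{B,[s]} .
$$

*Moreover, $R^*_{a,J}+\kappa$ is the limiting minimax risk for a fully labeled sample of size $m$ whose residual matrices are $V_b+\kappa\mathbf e\mathbf e^\top$.*

These are the matrices obtained by adding independent noise of variance $\kappa$ to $y$. Missing labels thus act like label noise, and the unrestricted prediction error sets its variance. By (3), regressors that are withheld at test time help only by lowering $\kappa$.

**Corollary 2.** *Suppose that $V_{a,yy}<V_{0,yy}$. Let $\bar R_a$ be the value of $R^*_{a,\emptyset}$ when the black boxes are discarded. Then $R^*_{a,\emptyset}\le\bar R_a$, and:*

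1. *If $\pi<1$, the inequality is strict if and only if $V_{b,fy}\ne0$ for some $b\in\{0,\dots,B\}$.*
2. *If $N=0$, it is strict if and only if the vectors $V_{b,fy}/V_{b,yy}$, $b=0,\dots,a$, are not all equal.*

## 4 Examples

Both examples use one identity. The harmonic mean of $v+\tau^2/\gamma$ and $v$, with weights $\gamma$ and $1-\gamma$, equals

$$
v+\Big\{\frac1{\tau^2}+\frac{1-\gamma}{\gamma v}\Big\}^{-1}.
$$

**A small model trained with many opaque features.** Let $s=0$, $a=1$ and $V_0>V_1$. Write $r=R^*_{B,\emptyset}$ for the minimax error when all features may be used. Then (3) and Corollary 1 give

$$
\frac1{R^*_{1,\emptyset}-V_1}=\frac1{V_0-V_1}+\frac{1-\gamma_1}{\gamma_1\,(V_1-r+r/\pi)} . \tag{6}
$$

For small $\gamma_1$ the excess risk is approximately $p_1r/n+p_1(V_1-r)/m$. This has the form of the classical semi-supervised efficiency bound, with the attainable error $r$ in place of the noise variance.

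**A perfect black box.** Let $B=a=s=1$ and $y=f+\varepsilon$, where $\varepsilon$ is centered noise of variance $\sigma^2$, uncorrelated with $(x,f)$. Let the linear and nonlinear parts of $f$ have second moments $\tau^2$ and $\eta^2$. All the matrices are diagonal in the coordinates $(f,\varepsilon)$, so

$$
R^*_{1,\emptyset}=\sigma^2+\eta^2+\Big\{\frac1{\tau^2}+\frac{1-\gamma_1}{\gamma_1\eta^2}\Big\}^{-1}.
$$

The excess risk does not involve the label noise. The estimator attains it without being told that the black box is perfect. For $\tau=\eta=\sigma=1$, $p=n$ and $N=3n$, the excess risk is $0.25$. Without the black box, (6) gives about $0.77$.

## 5 Discussion

In the regime studied here, the training problem separates into two steps. First, all available information is used to build pseudo-labels with effective noise $\kappa$. Second, the permitted models are fitted to these labels and averaged. Theorem 2 shows that no other use of the data improves the worst-case limit.

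The results do not cover non-nested models, a growing number of models, $p\ge n+N$, or $N/n\to\infty$. Black boxes are observed only through their outputs on the sampled units, and in the least favorable distributions they contain information beyond $x$. Further structure, such as sparsity or a known $\Sigma$, can lower the minimax risk. Non-nested models seem the most interesting next case, because the orthogonal layers are then lost.

## Supplementary Material

Call a vector *flat* if its norm is $O(1)$ and its entries are uniformly $O(m^{-1/10})$. Call a square matrix *flat* if its norm is $O(1)$ and its off-diagonal entries are uniformly $O(m^{-1/10})$. It has *level* $\bar q$ if its diagonal entries tend to $\bar q$ uniformly. For random objects these statements are meant in probability.

We write $\xi\prec\psi_m$ if $\|\xi\|_{L^q}=O(m^\epsilon\psi_m)$ for all $q$ and $\epsilon>0$, uniformly over any indices. This relation is preserved by products and by maxima over polynomially many indices.

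We use three standard results.

- **Moment Efron–Stein inequality** (Boucheron et al., 2005, Theorem 2, with Jensen's inequality). Let $S$ be a function of independent variables, and let $S^{(i)}$ be its value when the $i$th is resampled. For $q\ge2$, $\|S-\mathbb ES\|_{L^q}\le C_q\|\{\sum_i(S-S^{(i)})^2\}^{1/2}\|_{L^q}$.
- **Gaussian singular values** (Davidson and Szarek, 2001). For $k\ge d$, the singular values of a standard Gaussian $k\times d$ matrix lie within $\sqrt d+t$ of $\sqrt k$, with probability at least $1-2e^{-t^2/2}$.
- **Anderson's inequality** (Anderson, 1955). Among balls of a given radius, a centered Gaussian measure gives the most mass to the centered ball.

### A. Random Labeling

The centering in the next proof is that of the coherent potential approximation (Soven, 1967). Dudeja, Lu and Sen (2023) prove related results for matrices with small entries and independent signs.

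**Lemma 1.** *Let $K$ be a deterministic symmetric flat matrix of order $O(m)$, with $cI\preceq K\preceq(1-c)I$ for a constant $c>0$. Let $D$ be diagonal with independent Bernoulli$(\pi_i)$ entries, possibly conditioned on an event of probability at least $1/m$. Suppose that $\max_i|K_{ii}-(1-\pi_i)|\to0$. Then $T=(K-D)^{-1}$ has norm at most $1/c$. For every deterministic flat vector $v$, the following limits hold in probability:*

*(a) $\varphi^\top Tv\to0$ for deterministic $\varphi$ with $\|\varphi\|=O(1)$;*

*(b) $(Tv)^\top(Q-\bar qI)Tv\to0$ for deterministic symmetric flat $Q$ of level $\bar q$;*

*(c) $(Tv)^\top(K-K^2)Tv-\|v\|^2\to0$.*

By conditioning, the lemma also applies to random $K,v,\varphi,Q$ that are independent of $D$. It covers a uniformly random $L$ of size $n$, because a Binomial$(m,n/m)$ variable equals $n$ with probability of order $m^{-1/2}$.

*Proof.* The matrix $2D-I$ is orthogonal and $\|K-I/2\|\le1/2-c$. This gives $\|T\|\le1/c$.

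(a) Changing $K$ by $o(1)$ in norm and decreasing $c$, we may assume that $K_{ii}=1-\pi_i$. Write $K-D=t^{-1}+\Omega$, where $\Omega$ is the off-diagonal part of $K$. The diagonal matrix $t$ has entries $-1/\pi_i$ with probability $\pi_i$ and $1/(1-\pi_i)$ otherwise. Before conditioning, these entries are independent, bounded and centered.

We show by induction on $k\ge0$ that, before conditioning,

$$
S_k(\varphi,v):=\varphi^\top t(\Omega t)^kv\prec m^{-1/10}, \tag{7}
$$

uniformly over bounded $\varphi$ and flat $v$. Let $t^{(i)}$ be $t$ with $t_i$ replaced by an independent copy $t_i'$. Telescoping gives

$$
S_k-S_k^{(i)}=(t_i-t_i')\sum_{j=0}^k[(\Omega t)^{k-j}\varphi]_i\,[(\Omega t^{(i)})^{j}v]_i .
$$

For $j=0$ the last factor is $v_i$. For $j\ge1$ it has the law of $S_{j-1}(\Omega_i,v)$, where $\Omega_i$ is the $i$th column of $\Omega$. Its maximum over $i$ is therefore $\prec m^{-1/10}$. The vectors $(\Omega t)^{k-j}\varphi$ have bounded norm. The moment Efron–Stein inequality now gives $S_k-\mathbb ES_k\prec m^{-1/10}$.

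For the mean, write $S_k=\sum_iv_it_i[(\Omega t)^k\varphi]_i$. Since $t_i$ is centered and independent of $t^{(i)}$, we may subtract $[(\Omega t^{(i)})^k\varphi]_i$ inside the expectation. Thus

$$
\mathbb ES_k=\sum_{j=0}^{k-1}\mathbb E\sum_iv_it_i(t_i-t_i')\,[(\Omega t^{(i)})^j\Omega]_{ii}\,[(\Omega t)^{k-1-j}\varphi]_i .
$$

The diagonal entry is zero for $j=0$. For $j\ge1$ it has the law of $S_{j-1}(\Omega_i,\Omega_i)$, and $\Omega_i$ is flat. Taking its maximum over $i$ and applying Cauchy–Schwarz to the remaining sum proves (7).

Now put $\chi(\zeta)=\varphi^\top(t^{-1}+\zeta\Omega)^{-1}v$. For $\zeta\in[0,1]$, the matrix $\operatorname{diag}(K)+\zeta\Omega$ has spectrum in $[c,1-c]$, so the inverse has norm at most $1/c$. Hence $\chi$ is analytic and uniformly bounded on a fixed connected complex neighborhood of $[0,1]$. Its Taylor coefficients at zero are $(-1)^kS_k$.

By Montel's theorem and the identity theorem, for each $\epsilon>0$ there are $k_0$ and $\delta>0$ such that $\max_{k\le k_0}|S_k|\le\delta$ implies $|\chi(1)|\le\epsilon$. By (7), this condition fails with probability $O(m^{-2})$ before conditioning, and so with probability $O(m^{-1})$ afterwards.

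(b) For small fixed $\epsilon$, part (a) applies to $K+\epsilon(Q-\bar qI)$. The resolvent expansion gives

$$
v^\top\{K+\epsilon(Q-\bar qI)-D\}^{-1}v=v^\top Tv-\epsilon\,(Tv)^\top(Q-\bar qI)Tv+O(\epsilon^2).
$$

Let $m\to\infty$, divide by $\epsilon$, and let $\epsilon\to0$.

(c) Put $\xi=Tv$, so that $D\xi=K\xi-v$. The identity $\|D\xi\|^2=\xi^\top D\xi$ becomes

$$
\xi^\top(K-K^2)\xi=\|v\|^2+(v-2Kv)^\top\xi .
$$

The last term tends to zero by (a). ∎

### B. The Pooled Design

Replace $x$ by its Cholesky whitening $z$. This preserves the nested column spaces, the predictions (5) and Condition 3. Let $Z_b$ be the whitened design of model $b$. We pad $W_b=(Z_b^\top Z_b)^{-1}$ with zeros to size $p\times p$, and $Z_b^+$ with zeros to $p$ rows. Both are zero for $b=0$.

**Lemma 2.** *Under Condition 1, along any sequence of laws in $\mathcal P_m$:*

*(a) $P_b$ is flat of level $\gamma_b$, and $m(Z_b^+)^\top Z_c^+$ is flat of level $\gamma_{b\wedge c}/(1-\gamma_{b\wedge c})$;*

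*(b) the columns of $\Pi_bU/\sqrt m$ are flat, and $U^\top\Pi_bU/m\to\rho_b\Lambda_b$ in probability;*

*(c) the test residuals $r_b=u_0-(Z_b^+U)^\top z_0$ satisfy $\mathbb E[r_br_c^\top]\to V_{b\vee c}/(1-\gamma_{b\wedge c})$.*

*Proof.* A superscript $(i)$ or $(il)$ means that those rows are deleted. By Condition 3, $m\|W_b^{(il)}\|$, $m\|W_b^{(i)}\|$ and $m\|W_b\|$ have bounded moments of every order. Taking $Q$ of rank one also gives $\|v^\top z\|_{L^q}\le C_q'\|v\|$.

(a) Put $h_{bi}=(P_b)_{ii}$. The Sherman–Morrison formula gives, for $l\neq i$,

$$
\frac1{1-h_{bi}}=1+z_i^\top W_b^{(i)}z_i,\qquad
W_bz_i=(1-h_{bi})W_b^{(i)}z_i,\qquad
W_bz_l=W_b^{(i)}z_l-(P_b)_{il}W_b^{(i)}z_i .
$$

The difference $W_b^{(i)}-W_b$ has rank at most one and norm $\prec1/m$. By Condition 3, $z_i^\top W_b^{(i)}z_i-\operatorname{tr}W_b\prec m^{-1/2}$. The leverages are therefore asymptotically equal. They sum to $p_b$, so $h_{bi}\to\gamma_b$ uniformly and $\operatorname{tr}W_b\to\gamma_b/(1-\gamma_b)$.

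For $l\ne i$, we have $(P_b)_{il}=(1-h_{bi})z_i^\top W_b^{(i)}z_l$ and $\|W_b^{(i)}z_l\|\le\|W_b^{(i)}\|^{1/2}$. Hence $(P_b)_{il}\prec m^{-1/2}$.

The $(i,l)$ entry of $m(Z_b^+)^\top Z_c^+$ is $mz_i^\top W_bW_cz_l$. For $l\ne i$ it equals

$$
m(1-h_{bi})\big\{z_i^\top W_b^{(i)}W_c^{(i)}z_l-(P_c)_{il}\,z_i^\top W_b^{(i)}W_c^{(i)}z_i\big\}\prec m^{-1/2}.
$$

For $l=i$ it equals $(1-h_{bi})(1-h_{ci})\,m\operatorname{tr}(W_bW_c)$, up to an error $\prec m^{-1/2}$. So the diagonal entries are asymptotically equal. Their average is $\operatorname{tr}\{(Z_b^+)^\top Z_c^+\}=\operatorname{tr}W_{b\wedge c}$, which identifies the level.

(b) Let $\varepsilon_i$ be the population residual of $u_i$ in model $b$. It is bounded in $L^4$. The leave-one-out residual is

$$
r_{bi}=\varepsilon_i-\Xi^{(i)\top}z_i,\qquad \Xi^{(i)}=W_b^{(i)}\sum_{l\ne i}z_l\varepsilon_l^\top .
$$

We have $\|\Xi^{(i)}\|_F^2\le\|W_b^{(i)}\|\sum_l\|\varepsilon_l\|^2$. By Hölder's inequality, $\Xi^{(i)}$ and $r_{bi}$ are bounded in $L^3$. Thus $\max_i\|r_{bi}\|\le m^{2/5}$ with probability tending to one. Row $i$ of $(I-P_b)U$ is $(1-h_{bi})r_{bi}^\top$, which proves flatness.

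Next,

$$
U^\top(I-P_b)U=\sum_i(1-h_{bi})(\varepsilon_i\varepsilon_i^\top-\Upsilon_i),\qquad \Upsilon_i=\varepsilon_iz_i^\top\Xi^{(i)} .
$$

Each $\Upsilon_i$ is bounded in $L^2$ and has mean zero given the other rows. For $l\ne i$,

$$
\Xi^{(i)}-\Xi^{(il)}=W_b^{(i)}z_l(\varepsilon_l-\Xi^{(il)\top}z_l)^\top
$$

has $L^2$ norm $O(m^{-1/2})$. So $\Upsilon_i$ is within $O(m^{-1/2})$ in $L^2$ of a variable that does not involve row $l$. It follows that $\mathbb E\langle\Upsilon_i,\Upsilon_l\rangle=O(m^{-1/2})$ and $m^{-1}\sum_i\Upsilon_i\to0$ in $L^2$. Therefore

$$
U^\top(I-P_b)U/m\to(1-\gamma_b)V_b \tag{8}
$$

in probability. Taking differences gives (b).

(c) Append the test row and apply the preceding arguments to $m+1$ rows. By exchangeability, $\mathbb E[r_br_c^\top]$ is the expectation of

$$
\frac1{m+1}\sum_ir_{bi}r_{ci}^\top=\frac{U^\top(I-P_{b\vee c})U}{m(1-\gamma_b)(1-\gamma_c)}+o_p(1).
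$$

The left side is bounded in $L^{3/2}$, so (8) gives the claim. ∎

### C. Proof of Theorem 1

It suffices to consider an arbitrary sequence of laws in $\mathcal P_m$. If $N=0$, then $\check U=U$, $\kappa=0$ and $Y^*=Y$, and the appeals to Lemma 1 below are not needed.

**Step 1: the estimated parameters.** For $K=(1-n/m)I$ we have $(m/n)DY-Y=-TKY$. Apply Lemma 1 with $v=KY/\sqrt m$. Part (c) gives $\|Tv\|^2\to V_{0,yy}(1-\pi)/\pi$. Parts (a) and (b), with Lemma 2, then give

$$
\check U^\top\Pi_b\check U/m\to\rho_b\Big\{\Lambda_b+\frac{1-\pi}\pi V_{0,yy}\,\mathbf e\mathbf e^\top\Big\}.
$$

Hence $\widehat\Lambda_b\to\Lambda_b$ in probability.

The parameters in (4) and (5) are bounded continuous functions of the clipped matrices and the sample ratios. Also $\|(D\Psi D)^+\|\le1/\min_b\nu_b$. The linear map $U\mapsto Y^*$ is therefore bounded and continuous in the parameters, uniformly in the design and in $D$.

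It follows that replacing the estimated parameters by their limits changes the whitened coefficient vector by $o_p(1)$. In either case that vector has norm at most $C\|W_B\|^{1/2}\|U\|_F$, which is bounded in $L^3$. The conditional test loss is thus uniformly integrable, and we may work with the limiting parameters.

**Step 2: the pseudo-label error acts like white noise.** Put

$$
K=\kappa(\Psi+\kappa I)^{-1}=\sum_bk_b\Pi_b,\qquad k_b=\frac{\kappa}{\nu_b+\kappa}.
$$

By (2) and Lemma 2, $K$ is flat of level $1-\pi$. Direct multiplication gives $(K-D)(\Psi+\kappa I)(D\Psi D)^+=-D$. Since $-TD=I-TK$,

$$
\xi:=\frac{Y^*-Y}{\sqrt m}=-Tv,\qquad v=\frac1{\sqrt m}\sum_bk_b\Pi_b(Y-F\lambda_b).
$$

By Lemma 2(b), $v$ is flat and

$$
\|v\|^2\to\sum_b\rho_bk_b^2\nu_b=\kappa\sum_b\rho_bk_b(1-k_b).
$$

The matrix $K-K^2$ is flat of level $\sum_b\rho_bk_b(1-k_b)$. Parts (b) and (c) of Lemma 1 therefore give $\|\xi\|^2\to\kappa$. Consequently,

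$$
\varphi^\top\xi\to0,\qquad \xi^\top Q\xi\to\kappa\bar q \tag{9}
$$

in probability, whenever $\varphi$ and $Q$ are independent of $D$, $\|\varphi\|=O_p(1)$, and $Q$ is symmetric and flat of level $\bar q$.

**Step 3: the risk.** Because $\sum_bw_b=g$,

$$
y_0-\hat y_{a,J}=\sum_{b=0}^aw_b^\top r_b-z_0^\top\Phi\xi,\qquad \Phi=\sqrt m\sum_{b=1}^aw_{b,y}Z_b^+ .
$$

Square this and average over the test row. The cross term has the form $\varphi^\top\xi$ in (9), and the last term gives $\xi^\top\Phi^\top\Phi\xi$. By Lemma 2(a), Lemma 2(c) and uniform integrability, the risk tends to

$$
\sum_{b,c=0}^a\frac{w_b^\top V_{b\vee c}w_c+\kappa\gamma_{b\wedge c}\,w_{b,y}w_{c,y}}{1-\gamma_{b\wedge c}}
=\sum_{b,c=0}^a\frac{w_b^\top(V_{b\vee c}+\kappa\mathbf e\mathbf e^\top)w_c}{1-\gamma_{b\wedge c}}-\kappa .
$$

The equality uses $\sum_bw_{b,y}=1$.

Put $\bar\rho_k=\rho_k$ for $k\le a$ and $\bar\rho_{a+1}=1-\gamma_a$. By (1), for $b\le a$,

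$$
(1-\gamma_b)(V_b+\kappa\mathbf e\mathbf e^\top)=\sum_{k=b+1}^{a+1}\bar\rho_k\Gamma_k^{-1}.
$$

The last double sum therefore equals $\sum_k\bar\rho_k\alpha_k^\top\Gamma_k^{-1}\alpha_k$, where $\alpha_k=\sum_{b<k}w_b/(1-\gamma_b)$. By (5), $\alpha_k=\Gamma_kH_ag$. The sum is thus $g^\top H_ag=\mathsf v_J(H_a)$. ∎

### D. Proof of Theorem 2

We use a prior in which each small block of regressors is its own innovation plus a large random combination of earlier regressors. It is a proper, quantitative version of the triangular-group device of James and Stein (1961).

Fix $\epsilon,\eta>0$. Append $\ell=\lceil\epsilon m\rceil$ test rows, and put $M=m+\ell$. In this section $U$ has $M$ rows. We give the predictor $x_i^{(a)}$ and $f_{i,J}$ for every test row, and bound its average test loss from below.

**Step 1: the prior.** Set $\omega_b=1+\epsilon$ for $b\le a$ and $\omega_b=1$ for $b>a$. The regressors added by model $b$ are then visible on about $\omega_bm$ rows. For $1\le b\le B$ and $t\in[\gamma_{b-1},\gamma_b]$, define

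$$
\Lambda_b'=\frac{(\omega_b-\gamma_{b-1})V_{b-1}-(\omega_b-\gamma_b)V_b}{\rho_b},\qquad
V(t)=\Lambda_b'-\frac{\omega_b-\gamma_b}{\omega_b-t}(\Lambda_b'-V_b).
$$

Then $V(\gamma_b)=V_b$ for $0\le b\le B$. Since $\Lambda'_b\succeq V_b$, the function $V(t)$ is nonincreasing. On the $b$th interval, $(\omega_b-t)V(t)$ has constant slope $-\Lambda_b'$.

Choose a partition $0=t_0<t_1<\cdots$ of $[0,\gamma_B]$ that contains every $\gamma_b$ and has mesh at most $\delta$. Split the regressors accordingly into blocks of sizes $d_j\sim(t_j-t_{j-1})m$, with every $p_b$ a block endpoint. Put $\Delta_j=V(t_{j-1})-V(t_j)\succeq0$. If block $j$ belongs to layer $b$, then

$$
\frac{\omega_b-t_{j-1}}{t_j-t_{j-1}}\,\Delta_j+V(t_j)=\Lambda_b'. \tag{10}
$$

Independently draw matrices $G_j$ with i.i.d. $N(0,1/m)$ entries, and uniformly distributed $d_j\times(s+1)$ matrices $O_j$ with orthonormal columns. Given these parameters, generate each row from independent standard Gaussian vectors $z_{[j]}$ and $\varepsilon$ by

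$$
x_{[j]}=z_{[j]}+\tau_jG_j^\top x_{[<j]},\qquad u=\sum_j\Delta_j^{1/2}O_j^\top z_{[j]}+V_B^{1/2}\varepsilon .
$$

The constants $\tau_j$ are chosen in Step 3.

Every such law is Gaussian and has exactly the residual matrices $V_b$. With probability tending to one, $\max_j\|G_j\|\le3$. On that event, the block triangular map $z\mapsto x$ and its inverse are bounded in terms of the $\tau_j$. The law then lies in $\mathcal G_m(\bar C)$ for some constant $\bar C$.

**Step 2: a Gaussian surrogate.** Let $\mathcal X$ be the visible part of the design. Let $I_j$ be the coordinate projection onto the rows where block $j$ is visible. Let $X_{[j]}$ and $X_{[<j]}$ hold block $j$ and the earlier blocks on those rows, with zeros elsewhere. Let $Z_{[j]}$ stack $z_{[j]}^\top$ over all $M$ rows. Then

$$
X_{[j]}=I_jZ_{[j]}+\tau_jX_{[<j]}G_j .
$$

Given the earlier blocks, the last term has independent $N(0,S_j)$ columns, where $S_j=\tau_j^2X_{[<j]}X_{[<j]}^\top/m$. Later visible blocks depend on $(Z_{[j]},G_j)$ only through $X_{[j]}$. So, given $\mathcal X$, the matrices $Z_{[j]}$ are independent and have independent Gaussian columns. The conditional mean and the column covariance are

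$$
\widehat Z_j=(I+S_j)^{-1}X_{[j]},\qquad \mathcal R_j=I-I_j(I+S_j)^{-1}.
$$

Since $O_j^\top O_j=I$, the matrix $U$ given $\mathcal X$ and the $O_j$ is Gaussian. Its mean is $\sum_j\widehat Z_jO_j\Delta_j^{1/2}$. The covariance of its vectorization is $\sum_j\Delta_j\otimes\mathcal R_j+V_B\otimes I$, which does not depend on the $O_j$.

Let $\mathbb Q$ be the joint law of $(\mathcal X,L,U)$ under the prior. Define $\mathbb Q^*$ by replacing $O_j$ in the conditional mean with a matrix $\widetilde O_j$ of i.i.d. $N(0,1/d_j)$ entries. Couple the two by $O_j=\widetilde O_j(\widetilde O_j^\top\widetilde O_j)^{-1/2}$. Then

$$
\mathbb E\|O_j-\widetilde O_j\|_F^2\le\mathbb E\|\widetilde O_j^\top\widetilde O_j-I\|_F^2=O(1/m),\qquad \mathbb E\|\widehat Z_j\|^2\le\mathbb E\|Z_{[j]}\|^2=O(m).
$$

The coupling is independent of $\mathcal X$, and the common conditional covariance dominates $V_B\otimes I$. Convexity of relative entropy therefore gives

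$$
\mathrm{KL}(\mathbb Q\,\|\,\mathbb Q^*)=O(1). \tag{11}
$$

Under $\mathbb Q^*$, the matrix $U$ given $(\mathcal X,L)$ is centered Gaussian with covariance

$$
\mathcal C=\sum_j\Delta_j\otimes\big(\widehat Z_j\widehat Z_j^\top/d_j+\mathcal R_j\big)+V_B\otimes I .
$$

**Step 3: the covariance separates over layers.** For $b\le a$, let $\Pi_b'$ be the $b$th layer computed from all $M$ rows. For $a<b\le B+1$, let $\Pi_b'$ be the $b$th layer of the training rows, padded with zeros.

A vector that is supported on the training rows and orthogonal there to the first $p_a$ columns is also orthogonal to the full columns. The projections $\Pi_b'$ are thus mutually orthogonal. Let $\Pi'_*=I-\sum_{b\le B+1}\Pi_b'$, $\Lambda_*'=V_a$ and $\Lambda'_{B+1}=V_B$. With $k$ ranging over $\{1,\dots,B+1,*\}$, put

$$
\mathcal C_0=\sum_k\Lambda_k'\otimes\Pi_k' .
$$

We claim that $\delta$ and the $\tau_j$ can be chosen so that, with probability tending to one,

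$$
(1-\eta)\mathcal C_0\preceq\mathcal C\preceq(1+\eta)\mathcal C_0. \tag{12}
$$

All bounds in the rest of this step hold with probability tending to one. Let $Q_j$ project onto the vectors in the range of $I_j$ that are orthogonal to $X_{[<j]}$. The nonzero eigenvalues of $X_{[<j]}X_{[<j]}^\top/m$ are bounded below in terms of $\gamma_B$ and the earlier $\tau_i$. Given $\delta'>0$, we can therefore choose the $\tau_j$ successively so that all nonzero eigenvalues of $S_j$ exceed $1/\delta'$. Then

$$
\|\mathcal R_j-(I-Q_j)\|\le\delta' .
$$

Moreover, $Q_j\widehat Z_j=Q_jZ_{[j]}$. Given the earlier blocks, the remainder $(I_j-Q_j)\widehat Z_j$ has independent centered Gaussian columns with covariance $(I_j-Q_j)(I+S_j)^{-1}\preceq\delta'I$. Hence

$$
\|\widehat Z_j-Q_jZ_{[j]}\|\le3\sqrt{\delta'M}.
$$

Let $\widetilde\Pi_j$ project onto the range of $Q_jZ_{[j]}$. For a block in layer $b$, the projection $Q_j$ has rank asymptotic to $(\omega_b-t_{j-1})m$ and is independent of $Z_{[j]}$. The Gaussian singular value bound shows that $Q_jZ_{[j]}Z_{[j]}^\top Q_j/d_j$ lies between

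$$
\{1\pm O(\sqrt\delta)\}\,\frac{\omega_b-t_{j-1}}{t_j-t_{j-1}}\,\widetilde\Pi_j .
$$

Choose $\delta$ small and then $\delta'$ small. Since $V_B\succ0$, the matrix $\mathcal C$ is within a factor $1\pm\eta$ of

$$
\sum_j\Delta_j\otimes\Big\{\frac{\omega_b-t_{j-1}}{t_j-t_{j-1}}\widetilde\Pi_j+I-Q_j\Big\}+V_B\otimes I, \tag{13}
$$

where $b$ denotes the layer of block $j$.

The projections $\widetilde\Pi_j$ in layer $b$ sum to $\Pi_b'$. We have $I-Q_j=\sum_{i<j}\widetilde\Pi_i$ in layers $b\le a$, and $I-Q_j=\Pi'_*+\sum_{i<j}\widetilde\Pi_i$ in layers $b>a$. In (13), the total coefficient of $\widetilde\Pi_j$ is therefore the left side of (10). The coefficient of $\Pi_*'$ is $V_a$, and that of $\Pi'_{B+1}$ is $V_B$. So (13) equals $\mathcal C_0$, which proves (12).

**Step 4: the conditional variance of one test label.** The nested column spaces are those of a standard Gaussian design. By Lemma 2(a), applied with $m$ and with $M$ rows, every $\Pi_k'$ is flat. Its diagonal entries have the following uniform limits.

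| Index $k$ | Training rows, $\rho'_k$ | Test rows, $\rho^\circ_k$ |
|---|---|---|
| $b\le a$ | $\rho_b/(1+\epsilon)$ | $\rho_b/(1+\epsilon)$ |
| $a<b\le B+1$ | $\rho_b$ | $0$ |
| $*$ | $\epsilon\gamma_a/(1+\epsilon)$ | $1-\gamma_a/(1+\epsilon)$ |

Define $\lambda_k'$ and $\nu_k'$ from $\Lambda_k'$ as in Section 2.1. Let $\kappa'$ solve $\sum_k\rho_k'\kappa'/(\nu_k'+\kappa')=1-\pi$, and put

$$
H'=\Big\{\sum_k\rho_k^\circ(\Lambda_k'+\kappa'\mathbf e\mathbf e^\top)^{-1}\Big\}^{-1},\qquad R'=\mathsf v_J(H')-\kappa' .
$$

Then $R'\to R^*_{a,J}$ as $\epsilon\to0$.

Suppose in this step that $U$ has covariance exactly $\mathcal C_0$. Fix a test row, call it row $0$, and let $o$ be its coordinate vector. We show that the conditional variance of $y_0$ given the predictor's information is at least $R'-o_p(1)$.

Revealing more variables can only decrease this variance. Reveal $f_i$ on every other test row. Independently, reveal each other test label with probability $1-\sum_k\rho_k^\circ\kappa'/(\nu_k'+\kappa')$. Let $D$ now indicate all known labels outside row $0$. Let $\tilde y_0$ be $y_0$ plus independent $N(0,\kappa')$ noise.

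Given $F$, the vector $Y$ has mean $\mu'=\sum_k\Pi_k'F\lambda_k'$ and covariance $\Psi'=\sum_k\nu_k'\Pi_k'$. Let $\widetilde Y$ contain the known labels and $\tilde y_0$, with zeros elsewhere. Let $A$ be the inverse of their conditional covariance given $F$, padded with zeros. The quadratic form in the joint Gaussian density of these variables and $F$ is

$$
\sum_k\operatorname{tr}\{(\Lambda'_{k,ff})^{-1}F^\top\Pi_k'F\}+(\widetilde Y-\mu')^\top A(\widetilde Y-\mu'). \tag{14}
$$

Suppose first that $\pi<1$. Put $K=\kappa'(\Psi'+\kappa'I)^{-1}$, and let $\iota$ be the identity matrix with column $0$ deleted. The matrix $A$ is the limit of $(\Psi'+\mathcal V)^{-1}$, where $\mathcal V$ is diagonal with entries $0$ at known labels, $\kappa'$ at row $0$, and values tending to infinity elsewhere. Woodbury's identity around $\Psi'+\kappa'I$ gives

$$
\kappa'A=K-K\iota\,(\iota^\top K\iota-D)^{-1}\iota^\top K .
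$$

Our choice of $\kappa'$ and of the revealing probability makes Lemma 1 applicable to $\iota^\top K\iota$. The vectors $\iota^\top K\Pi_k'o$ are flat, since each is a multiple of the off-diagonal part of a column of $\Pi'_k$. Hence, in probability,

$$
o^\top\Pi_k'A\Pi_l'o\to\mathbf 1\{k=l\}\,\frac{\rho_k^\circ}{\nu_k'+\kappa'} . \tag{15}
$$

If $N=0$, then $\kappa'=0$, all other labels are known, and $A=(\Psi')^{-1}$. So (15) holds in this case too.

The conditional precision matrix of $(f_0,\tilde y_0)$, given the revealed variables on the other rows, is obtained by setting those other variables to zero in (14). By (15), the resulting quadratic form tends to

$$
\sum_k\rho_k^\circ\Big\{f_0^\top(\Lambda'_{k,ff})^{-1}f_0+\frac{(\tilde y_0-f_0^\top\lambda_k')^2}{\nu_k'+\kappa'}\Big\}.
$$

By block inversion, this is the quadratic form of $(H')^{-1}$. The conditional covariance of $(f_0,\tilde y_0)$ therefore tends to $H'$. Conditioning further on $f_{0,J}$ and subtracting the added noise gives the limit $R'$, as required.

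**Step 5: conclusion.** Under $\mathbb Q^*$, the vector of test labels is Gaussian given the predictor's information. Its conditional covariance $\mathcal S$ depends only on $(\mathcal X,L)$.

A Gaussian conditional variance is the minimum of the covariance form over an affine set, so it is monotone in the covariance matrix. The test rows are exchangeable, so the lower bound of Step 4 also holds for their average. With (12), we obtain

$$
\|\mathcal S\|\le C,\qquad \operatorname{tr}\mathcal S\ge\ell(1-\eta)(R'-\eta)
$$

on an event $\mathcal A$ that depends only on $(\mathcal X,L)$ and has probability tending to one.

Let $\mathcal E$ be the event that $\mathcal A$ holds and the average test loss is below $(1-\eta)(R'-\eta)-\eta$. By Anderson's inequality and Chernoff's bound for a Gaussian quadratic form, $\mathbb Q^*(\mathcal E)\le e^{-c\ell}$. The constant $c>0$ does not depend on the predictor. By (11) and the data processing inequality,

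$$
\mathbb Q(\mathcal E)\le\frac{\mathrm{KL}(\mathbb Q\,\|\,\mathbb Q^*)+\log2}{c\ell}\to0 .
$$

Thus, uniformly over predictors, the average test loss is at least $(1-\eta)(R'-\eta)-\eta$ with $\mathbb Q$-probability tending to one. This remains true after conditioning the prior on $\max_j\|G_j\|\le3$, which places it in $\mathcal G_m(\bar C)$.

The expected average test loss is the prior mean of the risk, so it is at most the worst-case risk over $\mathcal G_m(\bar C)$. Choosing $\epsilon$ and then $\eta$ small enough completes the proof. ∎

### E. Proofs of the Corollaries

*Corollary 1.* If $N=0$, then $\kappa=0$ and the first claim is immediate. Otherwise, (2) gives

$$
\mathsf v_{[s]}(H_B)=\frac1{(H_B^{-1})_{yy}}=\Big\{\sum_b\frac{\rho_b}{\nu_b+\kappa}\Big\}^{-1}=\frac\kappa{1-\pi}.
$$

Subtracting $\kappa$ proves the first claim. For the second, adding $\kappa\mathbf e\mathbf e^\top$ to every $V_b$ adds it to every $\Lambda_b$, and the root of (2) is zero when $\pi=1$. ∎

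*Corollary 2.* With $\bar\rho_k$ as in Section C,

$$
(H_a)_{yy}=\min\Big\{\sum_{k=1}^{a+1}\bar\rho_k\,\alpha_k^\top\Gamma_k^{-1}\alpha_k:\ \sum_k\bar\rho_k\alpha_k=\mathbf e\Big\},
$$

and the unique minimizer is $\alpha_k=\Gamma_kH_a\mathbf e$. Let $c_1,\dots,c_{a+1}$ be the $yy$ entries of $\Lambda_1,\dots,\Lambda_a,V_a$. Restricting every $\alpha_k$ to be a multiple of $\mathbf e$ gives

$$
R^*_{a,\emptyset}\le\psi(\kappa),\qquad \psi(\kappa)=\Big\{\sum_k\frac{\bar\rho_k}{c_k+\kappa}\Big\}^{-1}-\kappa .
$$

Since $V_{a,yy}<V_{0,yy}$, the $c_k$ are not all equal. The Cauchy–Schwarz inequality then gives $\psi'>0$. Also $\bar R_a=\psi(\bar\kappa)$, where $\bar\kappa$ solves (2) with $\Lambda_{b,yy}\ge\nu_b$ in place of $\nu_b$. Thus $\kappa\le\bar\kappa$ and $R^*_{a,\emptyset}\le\bar R_a$.

Let $\pi<1$. If some $V_{b,fy}\ne0$, then some $\Lambda_{b,fy}\neq0$. In that case $\kappa<\bar\kappa$, and the inequality is strict. Otherwise all the matrices are block diagonal, and equality holds.

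Let $N=0$, so that $\kappa=\bar\kappa=0$. Equality holds exactly when every $\Gamma_kH_a\mathbf e$ is a multiple of $\mathbf e$. This happens exactly when $\Lambda_1\mathbf e,\dots,\Lambda_a\mathbf e,V_a\mathbf e$ are parallel. By (1), that is equivalent to $V_0\mathbf e,\dots,V_a\mathbf e$ being parallel. ∎
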